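# The Exact Trade-off Between Gradient Evaluations and Communication in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents minimizes a sum of smooth strongly convex functions with condition number $\kappa$. In each iteration, every agent evaluates $S$ local gradients and then takes part in $T$ rounds of communication. We determine the best possible linear rate exactly, on every connected graph and for every $\kappa$ and $T$, when $S=1$ and when $S\ge4$. The lower bounds cover nonlinear and randomized methods. Both resources saturate at finite values. Four gradients per iteration are always exactly as good as exact local minimization. One gradient per iteration reaches the optimal centralized rate $1-1/\sqrt\kappa$ if and only if some $T$-hop gossip matrix has condition number at most $(2-1/\sqrt\kappa)^2$, and a short primal-dual recursion then attains that rate. We also find in closed form the least $T$ that suffices on all networks with gossip condition number $\chi$. For large $\kappa$ and $\chi$ it is about $0.55\sqrt\chi$.

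## I. Introduction

Consider the problem
$$x^*=\arg\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is known only to agent $i$, and the $n\ge2$ agents exchange messages along the edges of a connected undirected graph $\mathcal G$. Each agent keeps a copy $x_i$ of the variable, and all copies must approach $x^*$. A method for (1) spends two resources, local computation and communication.

Methods such as EXTRA [2] and DIGing [3] converge linearly with one gradient per iteration. Decentralized ADMM [4] solves a local minimization problem in each iteration, while NEAR-DGD$^+$ [5] communicates more and more often. Mansoori and Wei [1] introduced a primal-dual framework in which one gradient is reused during $T$ communication steps. They asked whether several cheap primal steps can approach the performance of methods based on minimization, and how often it pays to recompute or to communicate again. They observed diminishing returns in $T$, but did not determine its best value.

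A second line of work studies complexity up to constant factors [6]–[8]. Given a gossip matrix with condition number $\chi$, accuracy $\epsilon$ can be reached with $O(\sqrt\kappa\log\frac1\epsilon)$ gradients and $O(\sqrt{\kappa\chi}\log\frac1\epsilon)$ rounds. These orders are optimal on worst-case graphs. Such bounds cannot tell whether one more gradient or one more round improves the rate on a given network.

Exact answers are known for a single function. The optimal rate is
$$\rho_c=1-1/\sqrt\kappa .$$
The triple momentum method [9] attains it, and Drori and Taylor [10] proved the matching lower bound. On networks, Van Scoy and Lessard [11] matched the slower rate of gradient descent with finitely many rounds per gradient. Tian, Chai and Xu [12] computed exact rates for particular gradient tracking methods.

In this paper we answer the questions of [1] for the class of all methods.

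- Theorem III.7 gives the optimal rate on every graph, for every $\kappa$ and $T$, with one gradient per iteration. It also shows that four gradients per iteration give the same optimal rate as any larger number, or as exact local minimization.
- Theorems IV.1 and IV.2 give an explicit primal-dual method and a necessary and sufficient condition for the optimal rate to equal $\rho_c$.
- Theorem IV.3 shows that the least $T$ for which $\rho_c$ is attainable on all networks with gossip condition number at most $\chi$ is
$$T^*=\left\lceil \ln\frac{3\sqrt\kappa-1}{\sqrt\kappa-1}\Big/\ln\frac{\sqrt\chi+1}{\sqrt\chi-1}\right\rceil .\tag{2}$$

Our upper bounds use a form of the weighted off-by-one inequality of [13]. The design of algorithms by convex synthesis and analytic interpolation appears in [14], [15], and [15] trades matrix products against rate for equality constrained problems. Our hard functions are smoothed maxima of the type used in [10], hidden by a random rotation as in [16]. The main new step is a duality argument showing that these two constructions meet exactly on every graph.

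Section II sets up the model and the algorithms, and Section III proves the exact rates. Section IV determines how much communication is useful. Section V lists what remains open.

## II. Algorithm Development

We write $M'$ for the transpose and $\operatorname{Re}M=(M+M^*)/2$. Matrices of size $n\times n$ act blockwise on $(\mathbb R^d)^n$.

**Assumption 1.** Each $f_i$ is $m$-strongly convex and has an $L$-Lipschitz gradient, where $0<m<L$.

Put $\kappa=L/m$, $\ell=L-m$, and
$$\delta_{ij}=\lceil \operatorname{dist}(i,j)/T\rceil,\qquad D=\max_{i,j}\delta_{ij}.$$

In iteration $k=0,1,\dots$ of an *$(S,T)$-method*, each agent $i$ makes $S$ successive queries for the value and gradient of $f_i$. Then $T$ rounds of communication take place, with no limit on message size. Formally, a query of agent $i$ in iteration $k$ is any measurable function of its own earlier answers, of shared random bits, and of the answers of each agent $j\ne i$ in iterations up to $k-\delta_{ij}$. The method may depend on $\mathcal G$, $m$, $L$ and $d$.

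We regard the first query $x_i^K$ of iteration $K$ as the estimate of agent $i$ after $K$ iterations. The minimax error is
$$e_K(S,T)=\sup_d\ \inf_{\text{methods}}\ \sup_{f}\ \max_i\ \mathbb E\|x_i^K-x^*\|,$$
where $f$ ranges over instances that satisfy Assumption 1 and $\|\nabla f_i(0)\|\le1$ for all $i$.

### A. Optimality as a linear relation

Fix a set $J$ of agents and define
$$\varphi_i=f_i-\tfrac m2\|\cdot\|^2\ \ (i\notin J),\qquad \varphi_i=\tfrac L2\|\cdot\|^2-f_i\ \ (i\in J).\tag{3}$$
Assumption 1 says exactly that each $\varphi_i$ is convex and $\ell$-smooth. Let
$$p_i(x)=\nabla\varphi_i(x),\qquad q_i(x)=\ell x-p_i(x),\qquad P=\tfrac1n\mathbf 1\mathbf 1',\qquad \Gamma=I+(\kappa-1)P .$$

First take $J=\emptyset$, and stack the vectors $p_i(x_i)$ and $q_i(x_i)$. The equation $q+\Gamma p=0$ reads $m(I-P)x+P\nabla f(x)=0$. It therefore holds if and only if every $x_i$ equals $x^*$.

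Placing agent $i$ in $J$ exchanges $p_i$ and $q_i$. Let $E$ be the diagonal projection onto $J$, let $F=I-E$, and define
$$M^J=(FM-E)(F-EM)^{-1}.$$
The exchange turns the relation $q=-Mp$ into $q=-M^Jp$. For every $J$, the optimality condition is thus
$$q+\Gamma^Jp=0.\tag{4}$$

### B. Network filters

The agents cannot apply $\Gamma$ at once, so we replace it by a convolution that respects the delays. Let $\mathcal Y$ be the convex cone of power series $Y(z)=\sum_{k\ge0}Y_kz^k$ with real $n\times n$ coefficients that converge for $|z|<1$ and satisfy
$$(Y_k)_{ij}=0\ \text{ for }k<\delta_{ij},\qquad \operatorname{Re}Y(z)\succeq0\ \text{ for }|z|<1 .$$
In particular, $Y_0$ is diagonal. Define
$$\rho_\infty=\min\{\rho\in(0,1):\ Y(\rho)=\Gamma\text{ for some }Y\in\mathcal Y\}.\tag{5}$$
Define $\rho_1$ in the same way, with the additional constraint
$$(1-\rho^2)I\preceq Y_0\preceq(1-\rho^2)^{-1}I.\tag{6}$$
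Both numbers depend only on $\mathcal G$, $\kappa$ and $T$.

### C. The general method

Take $Y\in\mathcal Y$ with $Y(\rho)=\Gamma$. Put $J=\{i:(Y_0)_{ii}<1\}$ and $H(z)=Y(z)^J$. Lemma III.1 shows that $H\in\mathcal Y$, that $H(\rho)=\Gamma^J$, and that $H_0=\operatorname{diag}(y_i)$ with all $y_i\ge1$.

The local steps correspond to chords of a semicircle. Choose angles $0=\vartheta_0<\dots<\vartheta_S=\pi/2$ and set
$$\zeta_s=\sin\vartheta_s\,(\sin\vartheta_s,\cos\vartheta_s),\qquad \xi_s=\zeta_s-\zeta_{s-1},\qquad \omega_s=\sin^2\vartheta_s-\sin^2\vartheta_{s-1},$$
$$\sigma_s=\frac{\rho^2}{1-\rho^2}+\sin^2\vartheta_s,\qquad \beta_{is}=(y_i-1)\|\xi_s\|^2=(y_i-1)\sin^2(\vartheta_s-\vartheta_{s-1}).$$

> **Algorithm 1** (general method, at agent $i$)
>
> Set $\bar q_i=q_i(0)$, using one preliminary iteration. For $k=0,1,\dots$:
>
> 1. Form $h_i=\sum_{t=1}^k\rho^t(H_t\bar p^{\,k-t})_i$.
> 2. For $s=1,\dots,S$, compute
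> $$x_{is}=\frac{\beta_{is}\bar q_i-\omega_sh_i-2(y_i-1)\sum_{t<s}\langle\xi_s,\xi_t\rangle\,p_i(x_{it})}{\ell(\omega_s+\beta_{is})},$$
> evaluate the gradient at $x_{is}$, and update
> $$\bar q_i\leftarrow\bar q_i+\frac{\omega_s+\beta_{is}}{\sigma_s}\big(q_i(x_{is})-\bar q_i\big).$$
> 3. Set $\bar p_i^{\,k}=\sum_s\omega_s\,p_i(x_{is})$. Forward this vector, and those received from other agents, for $T$ rounds.

The zero pattern of the matrices $H_t$ makes this an $(S,T)$-method.

### D. An explicit primal-dual method

A *$T$-hop gossip matrix* is a symmetric positive semidefinite matrix $B$ whose null space is spanned by $\mathbf 1$ and which has $B_{ij}=0$ whenever $\operatorname{dist}(i,j)>T$. For $T=1$ these are the augmentation matrices of [1]. The condition number $\chi(B)$ is the ratio of the largest eigenvalue to the smallest positive one.

> **Algorithm 2** (one gradient and one product with $B$ per iteration)
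>
> Let $y=\kappa\frac{1-\rho}{1+\rho}$, $\lambda^{-1}=\lambda^0=v^0=0$ and $\bar q^{\,0}=-\nabla f(0)$. For $k=0,1,\dots$:
> $$\begin{aligned}
> x^k&=\big[(1-y^{-1})\bar q^{\,k}-v^k-(1-\kappa^{-1})\lambda^k\big]/\ell,\\
> p^k&=\nabla f(x^k)-mx^k,\\
> \lambda^{k+1}&=\lambda^k+\rho^2(\lambda^k-\lambda^{k-1})-B(\lambda^k+p^k),\\
> v^{k+1}&=\rho v^k+2\rho\big(p^k+(1-\kappa^{-1})\lambda^k\big),\\
> \bar q^{\,k+1}&=\bar q^{\,k}+\kappa(1-\rho)^2\big(\ell x^k-p^k-\bar q^{\,k}\big).
> \end{aligned}$$

Only the update of the dual variable $\lambda$ uses the network. If $B$ is a polynomial of degree $T$ in a one-hop gossip matrix, each agent broadcasts one vector per round.

## III. Convergence Analysis

Lemma III.1 collects properties of the filters. Lemmas III.2 and III.3 give the upper bounds. Lemma III.4 produces a dual certificate, which Lemmas III.5 and III.6 turn into a lower bound. Theorem III.7 combines them.

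We use the Herglotz representation [17]. An analytic function $g$ on the unit disc with $\operatorname{Re}g\ge0$ and $g(0)$ real equals $g(0)$ times an average of the functions $(1+e^{i\phi}z)/(1-e^{i\phi}z)$. Its Taylor coefficients are therefore at most $2g(0)$ in modulus, and it obeys Harnack's inequalities. Applied to $v^*Y(z)v$, this gives, for every $Y\in\mathcal Y$,
$$\|Y_k\|\le4\|Y_0\|,\qquad \frac{1-|z|}{1+|z|}Y_0\preceq\operatorname{Re}Y(z)\preceq\frac{1+|z|}{1-|z|}Y_0.\tag{7}$$
Throughout, $\nu=(1-\rho)/(1+\rho)$.

**Lemma III.1.**

(a) *If $Y\in\mathcal Y$ and $Y(\rho)=\Gamma$, then $\nu\Gamma\preceq Y_0\preceq\nu^{-1}\Gamma$ and $\kappa\nu^2\le1$.*

(b) *The map $Y\mapsto Y^J$ is an involution of $\{Y\in\mathcal Y:Y_0\succ0\}$ that inverts the entries $(Y_0)_{ii}$ with $i\in J$. If $Y$ is symmetric, so is $\Sigma Y^J$, where $\Sigma=F-E$.*

(c) *The minima $\rho_1$ and $\rho_\infty$ are attained by symmetric filters, and $\rho_1\ge\rho_c$.*

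*Proof.* (a) The matrix inequalities are (7) at $z=\rho$. Testing the first on $\mathbf 1$ gives $\kappa\nu\le\operatorname{tr}Y_0/n$. Testing the second on the vector of $n$th roots of unity, which is orthogonal to $\mathbf 1$, gives $\operatorname{tr}Y_0/n\le1/\nu$.

(b) Direct expansion gives
$$\operatorname{Re}\big[(F-EY)^*(FY-E)\big]=\operatorname{Re}Y\succ0 .$$
Hence $F-EY$ is invertible on the disc and $\operatorname{Re}Y^J\succ0$. Since $\delta$ satisfies the triangle inequality, the zero pattern is preserved by products and inverses of power series. Thus $Y^J\in\mathcal Y$. Exchanging $p_i$ and $q_i$ twice restores the original relation, so the map is an involution. The claim on $Y_0$ is immediate. For symmetric $Y$, the matrix $(F-EY)'\Sigma(FY-E)=FYF-EYE$ is symmetric, and therefore so is $\Sigma Y^J$.

(c) The filter $I+\frac{2z^D}{1-z^D}P$ is feasible for both problems when $\rho^D=\frac{\kappa-1}{\kappa+1}$. Along a minimizing sequence, $\rho$ stays away from $0$ by (a), and the coefficients are uniformly bounded by (a) and (7). A subsequence converges locally uniformly to a minimizer. Averaging it with its transpose makes it symmetric. Finally, (a) and (6) give $\kappa\nu\le(1-\rho^2)^{-1}$, which is equivalent to $\rho\ge\rho_c$. ∎

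**Lemma III.2.** *Suppose that*
$$\beta_{is}\le\sigma_{s-1}\quad\text{for all }i\text{ and }s.\tag{8}$$
*Then for each $\bar\rho\in(\rho,1)$, the queries of Algorithm 1 in iteration $k$ lie within $C\bar\rho^{\,k}$ of $x^*$. The constant $C$ is uniform over all dimensions and all instances with $\|\nabla f_i(0)\|\le1$.*

*Proof.* Fix an agent and drop its index. Write $p_s=p(x_s)$, $q_s=q(x_s)$, $p^*=p(x^*)$ and $q^*=q(x^*)$. Let $\Lambda_{ss}=\|\xi_s\|^2$, and $\Lambda_{st}=2\langle\xi_s,\xi_t\rangle$ for $t<s$. Since $\ell x_s=p_s+q_s$, the update is equivalent to
$$\big[\omega_sq_s+\beta_s(q_s-\bar q)\big]+\Big[\omega_sp_s+(y-1)\sum_{t\le s}\Lambda_{st}p_t\Big]+\omega_sh=0.\tag{9}$$
The row sums of $\Lambda$ are $\|\zeta_s\|^2-\|\zeta_{s-1}\|^2=\omega_s$. By (4), equation (9) is therefore also satisfied by the constants $p^*$, $q^*$, $\bar q=q^*$ and $h^*=\sum_{t\ge1}\rho^t(H_tp^*)_i$. Hence (9) holds for the deviations from these constants, which we mark with a tilde. Put $u^k=\bar p^{\,k}-p^*$.

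Define
$$V(x)=\ell\big[\varphi(x)-\varphi(x^*)-\langle p^*,x-x^*\rangle\big]-\tfrac12\|\tilde p(x)\|^2 .$$
The inequality $\varphi(w)\ge\varphi(x)+\langle p(x),w-x\rangle+\frac1{2\ell}\|p(w)-p(x)\|^2$ of [18, Thm. 2.1.5] becomes
$$V(w)\ge V(x)+\langle\tilde p(x),\,q(w)-q(x)\rangle.\tag{10}$$
In particular $V\ge0=V(x^*)$.

By (8), $\omega_s+\beta_s\le\sigma_s$, so $\bar q$ is always a convex combination of past values of $q$. Let $\bar V_s$ be the same combination of the values of $V$ after step $s$. Applying (10) with $w=x^*$ and with $w$ a past query gives
$$\big\langle\tilde p_s,\ \omega_s\tilde q_s+\beta_s(q_s-\bar q)\big\rangle\ \ge\ (\omega_s+\beta_s)V(x_s)-\beta_s\bar V_{s-1}=\sigma_s\bar V_s-\sigma_{s-1}\bar V_{s-1}.$$
The first coordinate of $\xi_s$ is $\omega_s$, so
$$\sum_{t\le s}\Lambda_{st}\langle\tilde p_s,\tilde p_t\rangle=\Big\|\sum_s\xi_s\otimes\tilde p_s\Big\|^2\ge\|u_i^k\|^2,$$
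where the first sum runs over all pairs $t\le s$.

Now take the inner product of the deviation form of (9) with $\tilde p_s$, and sum over steps and agents. Let $W^k\ge0$ be the sum of the agents' values $\bar V$ at the start of iteration $k$. We obtain
$$\frac{W^{k+1}-\rho^2W^k}{1-\rho^2}+\sum_{i,s}\omega_s\|p_{is}-\bar p_i^{\,k}\|^2+\Big\langle u^k,\sum_{t=0}^k\rho^tH_tu^{k-t}\Big\rangle\le\Big\langle u^k,\sum_{t>k}\rho^tH_tp^*\Big\rangle .$$
By (7), the right side is at most $C\rho^k\|u^k\|$.

Multiply by $\bar\rho^{-2k}$ and sum over $k\le K$. The first term contributes at least $-\rho^2W^0/(1-\rho^2)$. By Parseval's identity and (7) on the circle $|z|=\rho/\bar\rho$, the third term contributes at least
$$\frac{\bar\rho-\rho}{\bar\rho+\rho}\sum_{k\le K}\bar\rho^{-2k}\|u^k\|^2 .$$
The Cauchy–Schwarz inequality now bounds this sum, and the contribution of the second term, uniformly in $K$. Thus $u^k$, all $\tilde p_s$ and $\tilde h$ are $O(\bar\rho^{\,k})$.

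The first bracket in (9) equals $\sigma_s\bar q_{\rm new}-\sigma_{s-1}\bar q_{\rm old}$. Over one iteration, $\bar q-q^*$ is therefore multiplied by $\sigma_0/\sigma_S=\rho^2$ and perturbed by $O(\bar\rho^{\,k})$, so it is $O(\bar\rho^{\,k})$. By (9) the same holds for $\tilde q_s$, and hence for $x_s-x^*=(\tilde p_s+\tilde q_s)/\ell$. The constants are uniform because $\|x^*\|\le1/m$, which bounds $p^*$, $q^*$ and $W^0$. ∎

For $S=1$, condition (8) reads $y_i\le(1-\rho^2)^{-1}$, which is (6). With four steps no such constraint is needed.

**Lemma III.3.** *For $\rho=\rho_\infty$ and $S=4$, the filter and the angles can be chosen so that (8) holds.*

*Proof.* We first show that $(1-\rho^2)y_i\le1+5\rho$. Lemma III.1(a) gives $Y_0\succeq\nu I$. For $i\in J$ we therefore have $y_i\le1/\nu$, and $(1-\rho^2)/\nu=(1+\rho)^2\le1+5\rho$. If $n=2$, average $Y$ over the exchange of the two agents. Then $Y_0$ is a scalar at most $1/\nu$, and the same bound applies.

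If $n\ge3$ and $i\notin J$, use $Y_0^{-1}\succeq\nu\Gamma^{-1}$ together with
$$(\Gamma^{-1})_{ii}=1-\frac{1-1/\kappa}{n}\ge\frac{2+\nu^2}3 .$$
This yields
$$(1-\rho^2)y_i\le\frac{3(1+\rho)^4}{3+2\rho+3\rho^2}\le1+5\rho .$$
The last step holds because, after clearing the denominator, the difference is $(1-\rho)(5\rho+3\rho^3)$.

With $\tau_s=\tan\vartheta_s$, condition (8) now follows from
$$(5\rho+\rho^2)\,\frac{(\tau_s-\tau_{s-1})^2}{1+\tau_s^2}\le\rho^2+\tau_{s-1}^2,$$
where the fraction is read as $1$ for $s=4$. Choose $(\tau_1^2,\tau_2^2,\tau_3^2)=(\rho/5,\ \rho,\ 5\rho)$. The cases $s=1$ and $s=4$ are equalities. The cases $s=2$ and $s=3$ both reduce to
$$(\sqrt5-1)^2\rho(5+\rho)\le(1+\rho)(1+5\rho).$$
This holds since $(\sqrt5-1)^2<1.6$ and $1-2\rho+3.4\rho^2>0$. ∎

We prove the two lower bounds together. In *case 1* let $\rho=\rho_1$, and in *case $\infty$* let $\rho=\rho_\infty$. In each case, take an optimal symmetric filter $Y$ and form $J$, $H$ and $y_i$ as in Section II-C.

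**Lemma III.4.** *There are a real matrix $X\ne0$ and a vector $c\ge0$, with $c=0$ in case $\infty$, such that*
$$\sum_jX_{ij}\Gamma^J_{ij}=-\frac{c_i}{1-\rho^2}\quad\text{for every agent }i.\tag{11}$$
*Moreover, for every $N\ge0$ there are vectors $r_{i,k}$, $-D\le k\le N$, in some space $\mathbb R^{d_0}$ with*
$$\langle r_{i,k},r_{j,s}\rangle=\rho^{2k}\big(X_{ij}+c_i\mathbb 1\{(i,k)=(j,s)\}\big)\quad\text{whenever }k-s\ge\delta_{ij}.\tag{12}$$

*Proof.* Consider case 1, and let $\mathcal S=\{M:\Sigma M\text{ is symmetric}\}$. Fix $\rho'\in(0,\rho)$. In $\mathcal S\times\mathbb R^n$, consider the convex cone
$$\{(G(\rho'),\operatorname{diag}G_0):\ G\in\mathcal Y,\ \text{all }G_k\in\mathcal S\}$$
and the box $\{\Gamma^J\}\times[1-\rho'^2,(1-\rho'^2)^{-1}]^n$. They are disjoint, since otherwise $G^J$ would contradict the minimality of $\rho$.

Separate them by a linear functional of unit norm, and let $\rho'\uparrow\rho$ along a subsequence on which the functionals converge. The limit $(X,c)\ne0$ has $X\in\mathcal S$ and satisfies
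$$\mathcal L(G):=\langle X,G(\rho)\rangle+\sum_ic_i(G_0)_{ii}\ge0,\tag{13}$$
$$\langle X,\Gamma^J\rangle+c'w\le0\quad\text{for all }w\in[1-\rho^2,(1-\rho^2)^{-1}]^n.\tag{14}$$
Inequality (13) extends to all $G\in\mathcal Y$, because the map $G\mapsto\Sigma G'\Sigma$ preserves both $\mathcal Y$ and $\mathcal L$.

Applied to $H$, the two inequalities give $\mathcal L(H)=0$ and show that $y$ maximizes $c'w$ over the box. Since $y_i\ge1>1-\rho^2$, we get $c_i\ge0$ and $c_iy_i=c_i/(1-\rho^2)$. In case $\infty$, we separate $\Gamma^J$ from the cone of values $G(\rho')$ in $\mathcal S$ alone. Here $G(\rho')=\Gamma^J$ would force $G_0\succ0$ by (7), so the same argument applies, with $c=0$.

Let $\Delta_t$ be the identity matrix with its $i$th diagonal entry replaced by $1+t$. Since $\Delta_tH\Delta_t\in\mathcal Y$, the function $t\mapsto\mathcal L(\Delta_tH\Delta_t)$ is minimized at $t=0$. Its derivative there is
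$$\sum_jX_{ij}\Gamma^J_{ij}+\sum_jX_{ji}\Gamma^J_{ji}+2c_iy_i=0 .$$
The two sums agree because $X,\Gamma^J\in\mathcal S$. This proves (11). If $X$ were zero, (11) would force $c=0$, so $X\ne0$.

For (12), we seek the Gram matrix of the vectors $\rho^{-k}r_{i,k}$. It must be a positive semidefinite completion of the entries $\rho^{k-s}X_{ij}+c_i\mathbb 1\{(i,k)=(j,s)\}$, which are prescribed for $k-s\ge\delta_{ij}$ and by symmetry. The diagonal is prescribed, so the completable partial matrices form a closed cone. By separation, it suffices to show that our entries have nonnegative inner product with every $Z\succeq0$ supported on the prescribed positions.

Given such a $Z$, put $(Z_t)_{ij}=\sum_sZ_{(i,s+t),(j,s)}$ and $G(z)=Z_0+2\sum_{t\ge1}Z_tz^t$. This polynomial has the zero pattern required in $\mathcal Y$. On the unit circle, $\operatorname{Re}G(z)=\sum_{t\in\mathbb Z}Z_tz^t\succeq0$. Hence $G\in\mathcal Y$. The inner product in question equals $\mathcal L(G)$, which is nonnegative by (13). ∎

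We now build the hard instance. Fix $K$, let $N=K+D$, and take the vectors of (12). For $0\le k\le N$ set
$$w_i=r_{i,-D},\qquad a_{i,k}=w_i-r_{i,k},\qquad b_{i,k}=-\frac{c_i\rho^{2k}}{1-\rho^2}.$$
Also set $r_{i,N+1}=0$, $a_{i,N+1}=w_i$ and $b_{i,N+1}=0$. Scale $(X,c)$, independently of $K$, so that all $\|a_{i,0}\|\le1$. By (12),
$$\langle r_{i,k},a_{j,s}\rangle=-c_i\rho^{2k}\,\mathbb 1\{(i,k)=(j,s)\}\qquad(0\le s\le k-\delta_{ij},\ k\le N).\tag{15}$$
For a probability vector $\alpha$ on $\{0,\dots,N+1\}$, write $a_{i,\alpha}=\sum_k\alpha_ka_{i,k}$ and $b_{i,\alpha}=\sum_k\alpha_kb_{i,k}$. Define
$$\varphi_i(x)=\max_\alpha\Big\{\langle a_{i,\alpha},x\rangle-\tfrac1\ell\big(\tfrac12\|a_{i,\alpha}\|^2+b_{i,\alpha}\big)\Big\}.\tag{16}$$
This is the conjugate of a $(1/\ell)$-strongly convex function. It is therefore convex and $\ell$-smooth, with gradient $a_{i,\alpha}$ at any maximizer $\alpha$. Through (3) it defines an instance that satisfies Assumption 1.

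Let $M_{i,k}$ be the span of the vectors $a_{j,s}$ with $0\le s\le k-\delta_{ij}$, where $a_{i,k}$ is left out in case 1. By (15),
$$r_{i,t}\perp M_{i,k}\quad\text{for all }t\ge k.\tag{17}$$

**Lemma III.5.** *If $k\le N$ and $x\perp r_{i,t}$ for all $t\ge k$, then the maximum in (16) is attained at some $\alpha$ supported on $\{0,\dots,k\}$. Moreover, some agent $j$ has $\operatorname{dist}(x^*,M_{j,K})\ge c_0\rho^K$, where $c_0>0$ does not depend on $K$.*

*Proof.* A vector $\alpha$ is optimal in (16) exactly when it is supported on indices $t$ that maximize the score
$$\langle a_{i,t},\ \ell x-a_{i,\alpha}\rangle-b_{i,t}.$$
Let $\alpha$ be optimal among the vectors supported on $\{0,\dots,k\}$. For $t>k$, (15) shows that the score of $t$ minus the score of $k$ is
$$\ell\langle r_{i,k}-r_{i,t},x\rangle+\alpha_kc_i\rho^{2k}-(b_{i,t}-b_{i,k})\ \le\ \ell\langle r_{i,k}-r_{i,t},x\rangle.\tag{18}$$
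The right side vanishes, so $\alpha$ is optimal in (16). In particular $\|\nabla f_i(0)\|=\|a_{i,0}\|\le1$.

Next let $q^*=-\Gamma^Jw$ and $x_i=(w_i+q_i^*)/\ell$. Take $\alpha$ concentrated on $N+1$. At $x_i$, the score of any $k\le N$ minus the score of $N+1$ is
$$-\langle r_{i,k},q_i^*\rangle-b_{i,k}=\rho^{2k}\Big(\sum_jX_{ij}\Gamma^J_{ij}+\frac{c_i}{1-\rho^2}\Big)=0,$$
by (12) and (11). Thus $p_i(x_i)=w_i$ and $q_i(x_i)=q_i^*$. By (4), every $x_i$ equals $x^*$.

Choose $i,j$ with $X_{ij}\ne0$, and let $x\in M_{j,K}$. By (17) and the first part, $p_j(x)$ lies in the span of $a_{j,0},\dots,a_{j,K}$, which is orthogonal to $r_{i,N}$. Therefore
$$|X_{ij}|\rho^{2N}=\big|\langle r_{i,N},\,p_j(x^*)-p_j(x)\rangle\big|\le\rho^N\sqrt{X_{ii}+c_i}\ \ell\,\|x-x^*\|.$$
Since $N=K+D$, the claim follows. ∎

An *exact local minimization* is a query $(\gamma,u)$, with $\gamma\ge0$, that returns the minimizer of $f_i(x)+\frac\gamma2\|x\|^2-\langle u,x\rangle$. The primal step of decentralized ADMM has this form.

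**Lemma III.6.** *There is $c_1>0$ such that $e_K(1,T)\ge c_1\rho_1^K$ and $e_K(S,T)\ge c_1\rho_\infty^K$ for all $K$ and $S$. The second bound also holds when queries may be exact local minimizations.*

*Proof.* Use case 1 for the first bound and case $\infty$ for the second. Fix $K$ and a small $\eta>0$. Define $\Phi_i$ on $\mathbb R^{d_0}\times\mathbb R$ by (16), with each $a_{i,k}$ replaced by $(a_{i,k},-\eta k)$. Let $U$ be a uniformly random $d\times d_0$ matrix with orthonormal columns. With $\varepsilon=\eta^2(N+1)$, put
$$\varphi_i^\eta(x)=\frac{\ell}{\ell+\ell\eta^2+\varepsilon}\Big[\Phi_i\big(U'x,\ \eta\sqrt{1+\|x\|^2}\big)+\frac\varepsilon2\|x\|^2\Big].$$

The inner map is $\sqrt{1+\eta^2}$-Lipschitz, the function $\sqrt{1+\|x\|^2}$ is convex and $1$-smooth, and the last partial derivative of $\Phi_i$ lies in $[-\eta(N+1),0]$. For an increment $\Delta$, the first-order Taylor remainder of the composition therefore lies between $-\frac\varepsilon2\|\Delta\|^2$ and $\frac{\ell(1+\eta^2)}2\|\Delta\|^2$. Hence $\varphi_i^\eta$ is convex and $\ell$-smooth.

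By reflection symmetry, the minimizer of the resulting instance has the form $Ux^\eta$, where $x^\eta$ does not depend on $d$ or $U$. By strong convexity, $x^\eta\to x^*$ as $\eta\to0$.

The extra coordinate adds at most $-\ell\eta^2\sqrt{1+\|x\|^2}$ to the score difference (18). Call the function built only from the indices $0,\dots,k$ the *$k$-truncation*. It has the same value and gradient as $\varphi_i^\eta$ at every $x$ such that
$$|\langle Ur_{i,t},x\rangle|\le\tfrac12\eta^2\|x\|\quad\text{for all }t\ge k.\tag{19}$$
In particular, the gradients at $0$ still have norm at most $1$.

Run the method with all queries of iteration $k$ answered by the $k$-truncations. For a minimization query, regard the returned point as the query point. Each query point $x$ of agent $i$ in iteration $k$ then depends on $U$ only through the restriction of $U$ to $M_{i,k}$.

Let $r\perp M_{i,k}$. Conditionally on that restriction and on the random bits, $Ur$ is uniform on a sphere in a subspace of dimension at least $d-d_0$. Hence
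$$\Pr\big(|\langle Ur,x\rangle|>\tfrac12\eta^2\|x\|\big)\le\frac{4\|r\|^2}{\eta^4(d-d_0)}.$$
Apply this to the vectors in (17), for all queries up to iteration $K$. Apply it also to $x_j^K$ and the component $r^\circ$ of $x^*$ orthogonal to $M_{j,K}$, with $j$ from Lemma III.5. For large $d$, none of these finitely many bad events occurs with probability at least $1/2$.

In that event, (19) and induction show that the true run equals the truncated run. For minimization queries this uses the fact that a point with the same gradient satisfies the same optimality condition.

If $\|x_j^K-Ux^*\|\le\|r^\circ\|/2$, then $\langle Ur^\circ,x_j^K\rangle\ge\|r^\circ\|^2/2$ and $\|x_j^K\|\le2\|x^*\|$. For small $\eta$ this is one of the excluded events. Taking $\eta$ so small that also $\|x^\eta-x^*\|\le\|r^\circ\|/4$, we find that the error is at least $\|r^\circ\|/4$ with probability at least $1/2$. Some fixed $U$ therefore gives expected error at least $c_0\rho^K/8$. ∎

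**Theorem III.7.** *For every connected graph, every $\kappa>1$ and every $T\ge1$,*
$$\lim_{K\to\infty}e_K(1,T)^{1/K}=\rho_1,\qquad\qquad \lim_{K\to\infty}e_K(S,T)^{1/K}=\rho_\infty\quad\text{for all }S\ge4 .$$
*The second limit is unchanged if queries may be exact local minimizations. Algorithm 1 attains both rates using gradients only.*

*Proof.* Lemma III.6 gives the lower bounds. The upper bounds follow from Lemma III.2. Its hypothesis holds by (6) for $S=1$ and by Lemma III.3 for $S=4$. ∎

**Remark 1.** Both rates can be computed by bisection on $\rho$. Only $Y_0,\dots,Y_{D-1}$ have prescribed zeros, and they may be taken symmetric. By the matrix Carathéodory–Pick theorem [19], they extend to some $Y\in\mathcal Y$ with $Y(\rho)=\Gamma$ if and only if
$$\begin{bmatrix}\mathcal T&\mathcal C\\ \mathcal C'&2\Gamma/(1-\rho^2)\end{bmatrix}\succeq0 .$$
The blocks are $\mathcal T_{jj}=2Y_0$, $\mathcal T_{jk}=Y_{|j-k|}$ for $j\ne k$, and $\mathcal C_j=\rho^j\Gamma+\sum_{k\le j}\rho^{j-k}Y_k$, for $0\le j,k<D$. This is a linear matrix inequality of order $n(D+1)$. None of our proofs uses this remark.

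## IV. The Number of Communication Steps

We now take $S=1$ and draw explicit conclusions about $T$. For $u\in[-1,1]$, let
$$\Psi_u(z)=\frac{1-z^2}{1-2uz+z^2}=1+2uz+\cdots .$$
By the Herglotz representation, the analytic functions with real coefficients and nonnegative real part on the disc are exactly the nonnegative mixtures of the $\Psi_u$.

**Theorem IV.1.** *Let $B$ be a $T$-hop gossip matrix with $\chi(B)\le\kappa$. Put*
$$\rho=\max\left\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt{\kappa\chi(B)}-1}{\sqrt{\kappa\chi(B)}+1}\right\},$$
*and scale $B$ so that its largest eigenvalue is $(1+\rho)^2$. Then $\rho_1\le\rho$, and Algorithm 2 satisfies $\|x_i^k-x^*\|=O(\bar\rho^{\,k})$ for every $\bar\rho>\rho$.*

*Proof.* The choice of $\rho$ places the positive eigenvalues of $B$ in $[\kappa(1-\rho)^2,(1+\rho)^2]$. It also gives $1\le y=\kappa\nu\le(1-\rho^2)^{-1}$. Define
$$Q_\beta(z)=1-\frac{1+\rho^2-\beta}{\rho}\,z+z^2,\qquad Y(z)=y\,\frac{1+z}{1-z}\,Q_B(z)^{-1}Q_{B/\kappa}(z),$$
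the latter as a formal power series. Each $Y_k$ is a polynomial of degree at most $k$ in $B$, so $Y$ has the required zero pattern. Also $Y_0=yI$.

On the null space of $B$, $Y$ acts as $y\Psi_1$, whose value at $\rho$ is $\kappa$. For a positive eigenvalue $\beta$, write
$$Q_\beta=1-2uz+z^2,\qquad Q_{\beta/\kappa}=1-2\hat uz+z^2 .$$
The eigenvalue bounds give $-1\le u<\hat u\le1$. With $\theta=(1-\hat u)/(1-u)\in[0,1]$, we have $Q_{\beta/\kappa}=\theta Q_\beta+(1-\theta)(1-z)^2$. On this eigenspace, $Y$ therefore acts as $y[\theta\Psi_1+(1-\theta)\Psi_u]$. Since $Q_\beta(\rho)=\beta$, its value at $\rho$ is $1$. Thus $Y\in\mathcal Y$, $Y(\rho)=\Gamma$, and (6) holds.

It remains to identify the algorithm. Denote generating functions by hats. Algorithm 2 gives $Q_B(\rho z)\hat\lambda=-zB\hat p$, and hence
$$\hat p+(1-\kappa^{-1})\hat\lambda=Q_B(\rho z)^{-1}Q_{B/\kappa}(\rho z)\,\hat p .$$
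Together with the recursion for $v$, this yields
$$y\big(\hat p+(1-\kappa^{-1})\hat\lambda+\hat v\big)=Y(\rho z)\hat p .$$
So $y\big((1-\kappa^{-1})\lambda^k+v^k\big)$ is the vector $h$ of Algorithm 1. Algorithm 2 is thus Algorithm 1 with $S=1$ and $J=\emptyset$, and Lemma III.2 applies. ∎

Whenever any method reaches the centralized rate, Algorithm 2 does so with a suitable $B$.

**Theorem IV.2.** *On any connected graph, $\rho_1=1-1/\sqrt\kappa$ if and only if there is a $T$-hop gossip matrix $B$ with*
$$\chi(B)\le\big(2-1/\sqrt\kappa\big)^2 .$$

*Proof.* Sufficiency follows from Theorem IV.1 and Lemma III.1(c), since $(2-1/\sqrt\kappa)^2\le\kappa$.

For necessity, let $\rho=\rho_c$ and $y=(1-\rho^2)^{-1}$, and let $Y$ be a symmetric filter with $Y(\rho)=\Gamma$ that satisfies (6). For each real unit vector $v$ there is a random variable $u\in[-1,1]$ with
$$v'Y(z)v=(v'Y_0v)\,\mathbb E\Psi_u(z).$$
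Put $\beta=1+\rho^2-2\rho u$. It lies between $\beta_-=(1-\rho)^2=1/\kappa$ and $\beta_+=(1+\rho)^2$. Evaluating at $z=\rho$ gives
$$v'\Gamma v=\frac{v'Y_0v}{y}\ \mathbb E\,\beta^{-1}.\tag{20}$$

For $v=\mathbf 1/\sqrt n$, the left side is $\kappa$, while the two factors on the right are at most $1$ and $\kappa$. Both bounds must be attained. Since $Y_0\preceq yI$ is diagonal, it follows that $Y_0=yI$, and that $u=1$ almost surely for this $v$.

Let $B=I-Y_1/(2y)$. This matrix is symmetric and vanishes beyond distance $T$. For every unit $v$,
$$v'Bv=1-\mathbb Eu=\frac{\mathbb E\beta-\beta_-}{2\rho}.$$
Hence $B\succeq0$ and $B\mathbf 1=0$.

For $v\perp\mathbf 1$, equation (20) says $\mathbb E\beta^{-1}=1$. Jensen's inequality gives $\mathbb E\beta\ge1$. The chord bound $\beta^{-1}\le(\beta_-+\beta_+-\beta)/(\beta_-\beta_+)$ gives $\mathbb E\beta\le\beta_-+\beta_+-\beta_-\beta_+$. Therefore
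$$1-\beta_-\ \le\ 2\rho\,v'Bv\ \le\ \beta_+(1-\beta_-),$$
and $\chi(B)\le\beta_+=(2-1/\sqrt\kappa)^2$. ∎

**Theorem IV.3.** *Let $\chi>1$. The equality $\rho_1=1-1/\sqrt\kappa$ holds on all graphs that have a one-hop gossip matrix of condition number at most $\chi$ if and only if $T\ge T^*$, with $T^*$ given by (2).*

*Proof.* Put $g=(\sqrt\chi+1)/(\sqrt\chi-1)$. The condition $T\ge T^*$ is equivalent to
$$\coth\big(\tfrac T2\ln g\big)\le1+\rho_c.\tag{21}$$

Let $W$ be a one-hop gossip matrix with positive eigenvalues in $[1,\chi]$, and let $C_T$ be the Chebyshev polynomial of degree $T$. As in [7], set
$$B=I-C_T\Big(\frac{(\chi+1)I-2W}{\chi-1}\Big)\Big/\cosh(T\ln g).$$
This is a $T$-hop gossip matrix with $\chi(B)\le\coth^2(\frac T2\ln g)$. By Theorem IV.2, (21) is sufficient.

Suppose now that (21) fails. Increase $g$ slightly so that $g^2$ is rational and (21) still fails. Take $N$ layers of agents with sizes proportional to $g^{2j}$, $1\le j\le N$. Join two agents when they lie in the same or in adjacent layers. Let $e_j$ be the normalized indicator of layer $j$, so that $\mathbf 1$ is proportional to $\sum_jg^je_j$. The matrix
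$$\sum_{j<N}(ge_j-e_{j+1})(ge_j-e_{j+1})'+(1+g^2)\Big(I-\sum_je_je_j'\Big)$$
is a one-hop gossip matrix. The Gram matrix of the vectors $ge_j-e_{j+1}$ is tridiagonal with entries $1+g^2$ and $-g$. All positive eigenvalues therefore lie in $[(g-1)^2,(g+1)^2]$, and the condition number is at most $\chi$.

Assume that $\rho_1=\rho_c$ on this graph. Scale the matrix $B$ of Theorem IV.2 so that $M=I-B$ satisfies
$$M\mathbf 1=\mathbf 1,\qquad \|M-P\|\le\epsilon_0:=\frac{(1+\rho_c)^2-1}{(1+\rho_c)^2+1}.$$
Consider
$$\mu(z)=\frac1N\sum_{j,l}(e_j'Me_l)\,z^{l-j}.$$
This is a polynomial of degree at most $T$ in $(z+z^{-1})/2$, and $\mu(g)=1$. For $|z|=1$ we have $\mu(z)=v^*Mv$ with the unit vector $v=N^{-1/2}\sum_lz^le_l$. Uniformly in such $z$, $v^*Pv=O(1/N)$, so $|\mu(z)|\le\epsilon_0+O(1/N)$.

A real polynomial of degree at most $T$ that is bounded by $1$ on $[-1,1]$ is bounded by $C_T$ on $(1,\infty)$. Hence
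$$1\le\big(\epsilon_0+O(1/N)\big)\cosh(T\ln g).$$
The failure of (21) means exactly that $\epsilon_0\cosh(T\ln g)<1$. For large $N$ this is a contradiction. ∎

**Remark 2.** Since $\rho_1\ge\rho_c$ always, rounds beyond the threshold of Theorem IV.2 cannot improve the rate, and every smaller $T$ is strictly slower. This is an exact form of the diminishing returns observed in [1]. The threshold is nonincreasing in $\kappa$, so worse conditioning never calls for more rounds per gradient. For large $\kappa$ and $\chi$, $T^*\approx\frac{\ln3}{2}\sqrt\chi$.

**Remark 3.** The criterion is easy to apply. On a path with three agents, every one-hop gossip matrix is a weighted Laplacian, and the least condition number is $3$. One round per gradient thus attains $\rho_c$ if and only if $\kappa\ge(2+\sqrt3)^2$.

The first experiment of [1] uses ten agents on a ring, each joined to its two nearest agents on either side. Its Laplacian has condition number $(4+\sqrt5)/(4-\sqrt5)\approx3.535$. On this network, Algorithm 2 attains the optimal centralized rate with $T=1$ whenever $\kappa\ge70$.

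## V. Final Remarks

We have identified the optimal linear rate of distributed first order methods on every graph, with one gradient or at least four gradients per iteration and any number of communication rounds. Local minimization never beats four gradient evaluations. With one gradient per iteration, communication stops helping at a threshold that is characterized exactly by a condition number, and an explicit primal-dual method reaches the centralized rate there.

Several questions remain. For $S=2$ and $S=3$, our results only place the rate between $\rho_\infty$ and $\rho_1$. The lower bounds use a dimension that grows with the number of iterations, and the hard functions need not be twice differentiable. Below the threshold of Theorem IV.2, Algorithm 1 may forward many vectors per edge and round, and we do not know whether one vector always suffices for the exact rate. Schedules in which $S$ or $T$ changes between iterations are also not covered.
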